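\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Kinks Learned by Noisy SGD in ReLU Networks:\\ Algebraic Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network trained by noisy SGD with weight decay becomes
piecewise affine as the noise vanishes. Liang, Jacobs and Mont\'ufar located its
kinks for symmetric data sets of two points and asked for a description in general.
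We determine how far exact descriptions can go. With two samples the kinks can always
be expressed by radicals, and with three samples on a line they cannot. With $M$
samples the largest algebraic degree of a kink is $2^{\Theta(M)}$, and exponential
degree occurs on the line with full symmetric Galois group. In the plane the problem
is universal: every real algebraic number is the slope of a learned kink, for some
rational inputs and a whole open set of labels. Finally, univariate data of polynomial
bit length can produce two kinks at distance $2^{-2^{\Omega(M)}}$. The learned neurons
are known to be non-redundant, but the margin of this property can therefore be doubly
exponentially small.
\end{abstract}

\section{Introduction}

An account of implicit bias is most useful when the selected predictor can be read off
the data. In linear least squares it is given by a pseudoinverse. For univariate ReLU
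networks with unpenalized biases, joining the data by straight segments gives a
minimum-norm interpolant \citep{savarese2019}. In both cases a solution is obtained
from the samples by arithmetic.

\citet{liang2026} studied wide two-layer ReLU networks trained by noisy SGD with weight
decay, in the mean-field regime. They proved that the vanishing-noise predictor has
finitely many kink hyperplanes, and that distinct effective neurons have distinct
activation patterns on the data. Their Proposition~7 gives formulas for the kinks when
the data consist of two symmetric points. They pose the location of the kinks for other
data as an open problem. This leads to the question addressed here:
\emph{How simple can an exact description of the learned kinks be?}

\paragraph{Main Contributions}
We work in the model of \citet{liang2026}, with one output and $M$ samples.
\begin{itemize}
\item Theorem~\ref{thm:upper} bounds the algebraic degree of the kinks by $3^M$ in every
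input dimension, and by $4$ when $M=2$. Formulas in radicals therefore exist for all
two-point data. Theorem~\ref{thm:three} shows that they do not exist for three points
on a line.
\item Theorem~\ref{thm:exp} gives univariate data whose kinks have degree $4^{(M-1)/3}$
and full symmetric Galois group. The worst-case degree is thus $2^{\Theta(M)}$.
\item Theorem~\ref{thm:univ} shows that every real algebraic number is the slope of a
kink line learned from rational data in the plane. By Theorem~\ref{thm:upper}, no other
real number is.
\item Theorem~\ref{thm:close} gives univariate data of polynomial bit length with two
kinks at doubly exponentially small distance. The stationary density does not separate
them unless the noise is doubly exponentially small too.
\end{itemize}
To our knowledge, these are the first lower bounds of this kind for the weight-decay
problem at unrestricted width, which is a convex problem.

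\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the
model. The results are stated in Section~\ref{sec:main} and discussed in
Section~\ref{sec:disc}. Section~\ref{sec:proof} presents the tools and the plan of the
proofs. The appendices contain the complete arguments.

\section{Related Work}\label{sec:related}

\paragraph{Structure of Trained Shallow Networks}
\citet{mei2018} identified the long-time limit of noisy SGD with the minimizer of a free
energy. Piecewise linearity at vanishing noise is due to \citet{shevchenko2022} for one
input and to \citet{liang2026} in general. The associated convex problem
\citep{bach2017} has finitely supported solutions \citep{dedios2020,delgrande2026} and a
finite conic formulation \citep{pilanci2020}. We use the dual certificates that are
standard in this literature. Exact descriptions are known in several neighboring
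settings, including univariate interpolation with a skip connection
\citep{boursier2023}, univariate classification \citep{drabik2026}, and $\ell_1$
penalties on the input weights \citep{pilanci2023}.

\paragraph{Algebraic Complexity of Training}
Training networks of prescribed size is complete for the existential theory of the
reals \citep{abrahamsen2021}. \citet{bertschinger2023} proved this for two inputs and
two outputs, and showed that exact fitting can require weights from any prescribed real
number field. Theirs is the closest earlier result. With one output and no penalty,
training reduces to finitely many quadratic programs \citep{arora2018}, so rational data
admit rational optimal weights.

\paragraph{Algebraic Degree in Optimization}
\citet{bajaj1988} used Galois theory to rule out a formula for the Fermat--Weber point.
The count in Theorem~\ref{thm:upper} is the generic degree of a quadratically
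constrained quadratic program \citep{nie2009}; see also \citet{draisma2016}. The count
$4^n$ in Theorem~\ref{thm:exp} is familiar from multivariate eigenvalue problems
\citep{chu1993}, and our monodromy arguments follow the method of \citet{harris1979}.
Encoding algebraic numbers by bars of unit length goes back to \citet{kempe1876} and
\citet{maehara1991}. Repeated squaring by convex constraints is the mechanism of
Khachiyan's example in semidefinite programming \citep[see][]{pataki2024}. In those
settings the constraints are generic or can be chosen at will. Here they are all
dictated by the inputs, and the task is to make a data set produce them.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Vanishing-Noise Limit}

Let $\cX=(x_1,\dots,x_M)$ be distinct points of $\R^d$ with labels $y\in\R^M$. Write
$\tilde x=(x,1)$, $z=(w,b)$ and $\theta=(a,z)$. \citet{liang2026} use the truncated
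neuron $\sigma^m(x,\theta)=a^m(x\cdot w^m+b)^m_+$. Here $v^m$ is the projection of $v$
onto the ball of radius $m$, and $(t)^m_+$ is a bounded, nonnegative, $1$-Lipschitz
function that equals $t_+$ for $t\le m^2$. A density $\rho$ represents the function
$h(x)=\int\sigma^m(x,\theta)\,d\rho$. With weight decay $\lambda$ and noise level
$\beta^{-1}$, the stationary measure $\rho_{\beta,\lambda,m}$ is the unique minimizer of
\begin{equation}\label{eq:free}
F(\rho)=\frac1{2M}\sum_{j}(h(x_j)-y_j)^2+\frac\lambda2\int\|\theta\|^2d\rho
+\frac1\beta\int\rho\log\rho .
\end{equation}
It satisfies \citep[Lemmas 10.2--10.4]{mei2018}
\begin{equation}\label{eq:gibbs}
\rho_{\beta,\lambda,m}(\theta)\propto\exp\Big(-\frac\beta M\sum_j(h(x_j)-y_j)\,
\sigma^m(x_j,\theta)-\frac{\beta\lambda}2\|\theta\|^2\Big).
\end{equation}
A \emph{limit predictor} is a pointwise limit of the represented functions along a
sequence with $\beta_i,m_i\to\infty$ and $\lambda_i\to\lambda>0$. This includes the limits
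considered by \citet{liang2026}. If the represented functions converge to the same limit
along every such sequence, we call it \emph{the learned function}. It exists in all of
our examples.

\subsection{Kinks and Their Fields}

A \emph{kink} of a piecewise affine function is a hyperplane across which its gradient
jumps. For $d=1$ it is a real number. A hyperplane is \emph{defined over} a field if it
has an equation with coefficients in that field. The Galois group of an algebraic number
is that of its minimal polynomial over $\Q$. \emph{Thin} subsets of $\Q^M$ are the
exceptional sets in Hilbert's irreducibility theorem. The complement in $\Q^M$ of a thin
set is dense in $\R^M$ \citep[Chapter 3]{serre2008}.

\section{Main Results}\label{sec:main}

Our examples have $d=1$ or $d=2$. Padding the inputs with zeros carries them to every
larger dimension.

\subsection{Closed Forms End at Two Samples}

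\begin{theorem}[Degree Bound]\label{thm:upper}
Let $\K\subset\R$ be a field containing $\lambda$ and all coordinates of the data. All
kinks of all limit predictors are defined over one extension of $\K$ of degree at most
\[
D_M=\max_{0\le c\le M}2^c\binom Mc\le 3^M .
\]
\end{theorem}

Since $D_2=4$, the kinks of any two-point data set can be written in radicals, without
any symmetry assumption. The next value is $D_3=12$, and it is attained.

\begin{theorem}[Three Samples]\label{thm:three}
Let $\cX=(-2,0,3)$ and let $\lambda>0$ be rational. There is a nonempty open set of
labels for which the learned function has exactly two kinks. For all rational labels in
this set outside a thin set, each kink has degree $12$ and Galois group $S_{12}$.
\end{theorem}

These kinks cannot be expressed by radicals. In this sense Proposition~7 of
\citet{liang2026} extends to all data sets of size two and to no larger size.

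\subsection{Exponential Degree}

\begin{theorem}[Exponential Degree on the Line]\label{thm:exp}
Let $n\ge2$, $M=3n+1$, and let $\lambda>0$ be rational. There are $M$ rational inputs in
$\R$ and a nonempty open set of labels with the following property. For all rational
labels in this set outside a thin set, the learned function has $n$ kinks of degree
$N=4^n$, each with Galois group $S_N$.
\end{theorem}

The simple group $A_N$ is too large to be a section of $S_{N-1}$. Hence none of these
kinks can be reached from the data by arithmetic and by solving any finite sequence of
polynomial equations of degree less than $N$.

\subsection{Universality}

\begin{theorem}[Every Algebraic Slope Is Learned]\label{thm:univ}
Let $\xi$ be a real algebraic number of degree $D$. There is a set of $O(D^2)$ inputs in
$\Q^2$ with the following property. For every $\lambda>0$ there is a nonempty open set of
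labels for which the learned function has a kink line of slope $\xi$.
\end{theorem}

The open set contains rational labels. Together with Theorem~\ref{thm:upper}, this shows
that the finite slopes learned from rational planar data with rational $\lambda$ are
exactly the real algebraic numbers. The kink line in Theorem~\ref{thm:univ} does not move
when the labels are perturbed.

\subsection{Nearly Redundant Features}

\begin{theorem}[Doubly Exponential Closeness]\label{thm:close}
Let $n\ge2$ and $M=6n-1$. There are rational inputs $\cX\subset[-\frac14,\frac14]$,
including $0$, and a vector $\bar y\in\Q^M$, of total bit length polynomial in $M$, such
that the following holds for every $\lambda>0$ and the labels $y=\lambda M\bar y$.
\begin{enumerate}
\item[(i)] The learned function has kinks at $-\eps$ and $\eps$, where
$0<\eps\le2^{-2^n}$. Its slope increases by at least $\lambda$ at each of them.
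\item[(ii)] For all $\beta,m>0$, all $a$, and all $z,z'$ with $\|z\|=\|z'\|$,
\[
|\log\rho_{\beta,\lambda,m}(a,z)-\log\rho_{\beta,\lambda,m}(a,z')|
\le C\beta\lambda M^5|a|\,\|z-z'\|,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The two kinks lie on opposite sides of a training input, so their neurons have different
activation patterns. Yet the directions $(1,\eps)$ and $(1,-\eps)$ form an angle of at
most $2\eps$. Fix $\lambda$ and consider neurons of norm polynomial in $M$. By (ii), for
all $\beta\le2^{2^{n-1}}$ the stationary density is constant up to a factor $1+o(1)$
along the arc between these directions, and along the opposite arc.

\section{Discussion of the Main Results}\label{sec:disc}

\paragraph{What Is Ruled Out}
The theorems concern exact descriptions. They do not obstruct numerical approximation,
since for fixed $d$ the limiting problem is a conic program of polynomial size
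\citep{pilanci2020}. They also apply beyond SGD. In each example, all minimizers of the
convex problem \eqref{eq:tv} below represent the same function. Any method that minimizes
the weight-decay objective at sufficient width therefore produces the same kinks.

\paragraph{The Role of Weight Decay}
The complexity comes from the roundness of the Euclidean norm on $(w,b)$. With a rational
polyhedral norm, the certificates of Section~\ref{sec:cert} would form a rational
polyhedron, and rational data would admit a rational solution. The size of $\lambda$
plays no role, because scaling $\lambda$ and $y$ together leaves the kinks unchanged.

\paragraph{Comparison with \citet{liang2026}}
Their Section~6.5 expresses the candidate directions through the residuals at the
training points, and suggests that further information on the minimizer is needed to
determine them. Theorems~\ref{thm:three}--\ref{thm:univ} show that this remaining step is
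as general as solving an arbitrary polynomial equation. Their Theorem~6 states, under a
convergence hypothesis on the stationary measures, that the learned directions have
incomparable activation patterns. Theorem~\ref{thm:close} shows that any quantitative
separation of learned kinks must allow doubly exponentially small gaps. Our arguments
concern the predictor and do not need their hypothesis.

\paragraph{Comparison with \citet{bertschinger2023}}
Their construction has two outputs and forces algebraic weights through an exact budget
of neurons, which makes the problem nonconvex. Theorem~\ref{thm:univ} has one output and
no limit on the width, and it is stable under perturbation of the labels. We borrow their
idea of carrying variables along lines in a plane. In our construction the plane is a
chart of parameter space, and the lines belong to a dual certificate.

\section{Proof of the Main Results}\label{sec:proof}

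We construct every example backwards. We first choose a dual certificate, and then choose
labels for which it is optimal. The lemmas of this section are proved in
Appendix~\ref{app:lemmas}.

\subsection{Reduction to Certificates}\label{sec:cert}

For a signed measure $\mu$ on the unit sphere of $\R^{d+1}$, let
$h_\mu(x)=\int(z\cdot\tilde x)_+d\mu(z)$. Consider
\begin{equation}\label{eq:tv}
\min_\mu\ \frac1{2M}\sum_j(h_\mu(x_j)-y_j)^2+\lambda\|\mu\|_{\mathrm{TV}}.
\end{equation}

\begin{lemma}[Convex Limit]\label{lem:limit}
Every limit predictor equals $h_\mu$ for a minimizer $\mu$ of \eqref{eq:tv}. If all
minimizers represent the same function, it is the learned function.
\end{lemma}

Put $\bar y=y/(\lambda M)$ and $\phi(z)=((z\cdot\tilde x_j)_+)_{j\le M}$. For $r\in\R^M$
let $g_r(z)=r\cdot\phi(z)$. We call $r$ a \emph{certificate} if $|g_r(z)|\le\|z\|$ for
all $z$. Its \emph{contacts} are the unit vectors with $g_r(z)=\pm1$.

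\begin{lemma}[Certificates]\label{lem:cert}
A measure $\mu$ minimizes \eqref{eq:tv} if and only if $r=\bar y-h_\mu(\cX)/(\lambda M)$
is a certificate and the positive and negative parts of $\mu$ are carried by
$\{g_r=1\}$ and $\{g_r=-1\}$. The vector $r$ is the same for all minimizers.

In particular, let $r$ be a certificate with contacts $z_1,\dots,z_K$ whose vectors
$\phi(z_k)$ are linearly independent. If $\bar y=r+\sum_kc_k\phi(z_k)$ with
$c_kg_r(z_k)>0$, then the learned function is $\lambda M\sum_kc_k(z_k\cdot\tilde x)_+$.
\end{lemma}

Each contact imposes a quadratic equation on $r$. Counting the solutions of the
optimality conditions gives Theorem~\ref{thm:upper}.

\subsection{Splines Under a Hyperbola}\label{sec:spline}

Let $\omega(u)=\sqrt{1+u^2}$ and $\hat u=(u,1)$. Note that $|\omega'|<1$ and
$0<\omega''\le1$. The tangents to $\omega$ are the functions $L_P(u)=P\cdot\hat u$ with
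$P=(P_0,P_1)$ a unit vector and $P_1>0$. The tangent point is $u=P_0/P_1$.

Now let $d=1$ and $x_1<\dots<x_M$. Let $\cS$ be the space of continuous functions that are
affine between consecutive inputs and vanish outside $[x_1,x_M]$. For $g\in\cS$ let
$r(g)\in\R^M$ list the jumps of $g'$ at the inputs. The map $g\mapsto r(g)$ is a bijection
onto the vectors orthogonal to all affine functions on $\cX$, and
\begin{equation}\label{eq:green}
g(u)=\tfrac12\sum_jr_j(g)|x_j-u|=\sum_jr_j(g)(x_j-u)_+=\sum_jr_j(g)(u-x_j)_+ .
\end{equation}

\begin{lemma}[Univariate Certificates]\label{lem:spline}
Let $g\in\cS$ satisfy $|g|\le\omega$, with equality exactly at $u_1,\dots,u_K$. Assume
that the evaluations at these points are linearly independent on $\cS$. Let
\[
h(x)=\tfrac12\sum_kc_k\big(|x-u_k|+\tau_k(x-u_k)\big),\qquad c_kg(u_k)>0,\quad|\tau_k|\le1 .
\]
If $\bar y=h(\cX)+r(g)$, then the learned function is $\lambda Mh$.
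\end{lemma}

We apply this to \emph{zigzags}, with all inputs in $[-\frac14,\frac14]$. A zigzag is a
function $g\in\cS$ with two kinds of intervals between consecutive inputs. On the first
kind, $g$ is the tangent to $\omega$ at an interior point, so $g>0.9$ there. The second
kind joins an endpoint of such an interval to $x_1$, to $x_M$, or to an input where
$g=-\omega$, called a \emph{pin}. On the second kind $|g'|>1$, so $g-\omega$ and
$g+\omega$ are strictly monotone. Hence $|g|\le\omega$, with equality only at the tangent
points and the pins.

The loss couples neighboring tangents of a zigzag through the pin between them. For
general labels this coupling multiplies the degree by four at each tangent, which gives
Theorem~\ref{thm:exp}. When a tangent point is at distance $\eps$ from the end of its
interval, the height at that end is within $\eps^2/2$ of $\omega$. Only this height is
passed to the next tangent. Iterating gives Theorem~\ref{thm:close}.

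\subsection{From Monodromy to Galois Groups}

\begin{lemma}[Specialization]\label{lem:hilbert}
Let $\cE$ be a geometrically irreducible variety over $\Q$. Let $\cE\to\C^M$ be a dominant
map over $\Q$ of finite degree $N$ with monodromy group $S_N$. Let $u$ be a rational
function on $\cE$, defined over $\Q$, that is not constant on the general fiber. Then for
all $\bar y\in\Q^M$ outside a thin set, the value of $u$ at each point over $\bar y$ has
degree $N$ and Galois group $S_N$.
\end{lemma}

For Theorems~\ref{thm:three} and~\ref{thm:exp}, $\cE$ consists of the complex solutions of
the optimality conditions, and $u$ is a kink.

\subsection{Rigid Linkages}

\begin{lemma}[Linkage]\label{lem:link}
Let $\K\subset\R$ be a number field of degree $n$ and let $P^1\in\K^2$ be a unit vector.
There are unit vectors $P^2,\dots,P^n\in\K^2$, in any prescribed open arcs, and a subspace
$\cA\subset(\R^2)^n$ defined by $n$ rational linear equations, such that
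$(P^1,\dots,P^n)\in\cA$ and
\[
(\dot P^1,\dots,\dot P^n)\in\cA,\quad\dot P^k\cdot P^k=0\ \text{for all }k
\qquad\Longrightarrow\qquad\dot P^k=0\ \text{for all }k .
\]
\end{lemma}

To prove Theorem~\ref{thm:univ} we confine the contacts to two lines in parameter space.
Tangents on the first line store the vectors $P^k$. Each data point can bend the
certificate on both lines, and this transmits linear functions of the $P^k$ to the second
line. There, further contacts enforce the equations of $\cA$. Lemma~\ref{lem:link} then
prevents every contact from moving.

\section{Conclusion}

The kinks selected by noisy SGD are finitely many algebraic hyperplanes, but they have no
general closed form. Radicals fail at three samples, the degree can be exponential in the
sample size, and planar data realize every algebraic slope.

\paragraph{Limitations}
The labels in Theorems~\ref{thm:three} and~\ref{thm:exp} come from Hilbert's theorem, and
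we do not list a specific one. The inputs of Theorem~\ref{thm:univ} and the labels of
Theorem~\ref{thm:close} are specially designed. We make no claim about random data.

\paragraph{Future Work}
We do not know whether every real algebraic number is a kink of rational univariate data.
The base of the worst-case degree lies between $4^{1/3}$ and $3$. It also remains to
determine the computational cost of finding the learned activation patterns exactly in
fixed dimension.

\appendix

\section{Proofs of the Lemmas and of Theorem~\ref{thm:upper}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $V$ be the value of \eqref{eq:tv}. Write $F_i$, $\rho_i$ and $h_i$ for the free
energy, its minimizer and the represented function along the sequence. Finite networks
come arbitrarily close to $V$. Represent such a network by a finitely supported
probability measure on neurons with $|a|=\|z\|$, and spread each atom uniformly over a
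small ball. The truncation is eventually inactive on this fixed density, and its entropy
term tends to zero. Thus $\limsup_iF_i(\rho_i)\le V$.

Let $s_i=\int\|\theta\|^2d\rho_i$. Comparison with a Gaussian gives
$\int\rho_i\log\rho_i\ge-s_i-C$. Hence $s_i$ is bounded and
\[
\limsup_i\Big(\frac1{2M}\sum_j(h_i(x_j)-y_j)^2+\frac\lambda2s_i\Big)\le V .
\]
With $m=m_i$, let $\mu_i$ be the image of $a^m\|(w^m,b)\|\,d\rho_i$ under normalization of
$(w^m,b)$. Then $\|\mu_i\|_{\mathrm{TV}}\le s_i/2$. If $m\ge2\|x\|$, then
$\sigma^m(x,\theta)$ differs from $a^m(x\cdot w^m+b)_+$ only when $b>m^2/2$, and then by at
most $2mb\le4b^2/m$. So $|h_i(x)-h_{\mu_i}(x)|\le4s_i/m_i\to0$ for every $x$. Every
subsequence therefore has a further subsequence along which $\mu_i$ converges weakly to a
minimizer $\mu$ and $h_i\to h_\mu$ pointwise. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
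The derivative of the loss at $\mu$ is the continuous function $-\lambda g_r$. So $\mu$ is
optimal if and only if $g_r$ is a subgradient of the total variation norm at $\mu$. This
means $\sup|g_r|\le1$ on the sphere and $\int g_r\,d\mu=\|\mu\|_{\mathrm{TV}}$, which is
the stated condition. The loss is strictly convex in the fitted values, so these and $r$
are unique. In the last claim, $\lambda M\sum_kc_k\delta_{z_k}$ is optimal. Every
minimizer is carried by the $z_k$ and has the same fitted values, so it is this measure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spline}]
By \eqref{eq:green}, $g_{r(g)}(\pm(1,-u))=g(u)$, and $g_{r(g)}(0,\pm1)=0$. So $r(g)$ is a
certificate with contacts $\pm(1,-u_k)/\omega(u_k)$. The function $h$ combines these
neurons with the correct signs, so $\lambda Mh$ is optimal. Any other optimal function is
$\lambda M$ times the sum of $\frac12\sum_kc_k'|x-u_k|$ and an affine function, and has
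the same values on $\cX$. Pairing these values with $r(\gamma)$ gives
$\sum_k(c_k-c_k')\gamma(u_k)=0$ for all $\gamma\in\cS$. So $c'=c$, and then the affine
parts agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
The values of $u$ partition the general fiber, and the monodromy preserves this partition.
As $S_N$ is primitive, $u$ takes $N$ distinct values. Its minimal polynomial over
$\Q(\bar y)$ therefore has degree $N$ and Galois group $S_N$. Outside a hypersurface of
vectors $\bar y$, the values of $u$ on the fiber are roots of the specialized polynomial.
By Hilbert's irreducibility theorem, specialization preserves the Galois group outside a
thin set \citep[Section 3.3]{serre2008}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Let $W$ be the $n$-dimensional real space of $\Q$-linear maps $\psi\colon\K\to\R$. A unit
vector $P\in\K^2$ defines the functional $\ell_P(\psi)=P\cdot\psi(P)$, where $\psi$ acts
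on coordinates. We claim that these functionals span the dual of $W$.

Suppose they all vanish at $\psi$. Write $\psi=\sum_\sigma c_\sigma\sigma$ over the
embeddings $\sigma\colon\K\to\C$, and let $P(t)=(2t,1-t^2)/(1+t^2)$. Then
\[
\sum_\sigma c_\sigma\,P(t_{\mathrm{id}})\cdot P(t_\sigma)=0
\]
whenever $t_\sigma=\sigma(t)$ for some $t\in\K$. Such tuples are Zariski dense in $\C^n$,
so this is an identity in independent variables. For $\sigma\ne\mathrm{id}$ only one term
depends on $t_\sigma$, so $c_\sigma=0$. Then $c_{\mathrm{id}}=0$ too, which proves the
claim.

The functional $\ell_{P^1}$ is nonzero, since it equals $1$ at the inclusion. Extend it to
a basis $\ell_{P^1},\dots,\ell_{P^n}$. Rational rotations are dense and leave $\ell_P$
unchanged, so we can place $P^2,\dots,P^n$ in the prescribed arcs. Let
$\cA=\{(\psi(P^k))_k:\psi\in W\}$. This is a rational subspace of dimension $n$ containing
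$(P^k)_k$. If $\psi(P^k)\cdot P^k=0$ for all $k$, then $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r$ be the optimal certificate and $z$ a contact. Put $S=\{j:z\cdot\tilde x_j>0\}$.
Let $\Pi$ project onto the orthogonal complement of the $\tilde x_j$ with
$z\cdot\tilde x_j=0$. The entries of $\Pi$ lie in $\K$. On the range of $\Pi$ near $z$, the
function $g_r$ is linear, and $|g_r|-\|\cdot\|$ is maximal at $z$. Differentiating gives
\begin{equation}\label{eq:contact}
g_r(z)\,z=\Pi\sum_{j\in S}r_j\tilde x_j .
\end{equation}
So there are finitely many contacts, all with coordinates in $\K(r)$. By
Lemmas~\ref{lem:limit} and~\ref{lem:cert}, every kink is defined over $\K(r)$.

The squared norm of the right side of \eqref{eq:contact} is $r^\top Q_zr$, where $Q_z$ is
positive semidefinite with entries in $\K$. We have $r^\top Q_zr=1$ and
$Q_zr=g_r(z)\phi(z)$. By Lemma~\ref{lem:cert} and Carath\'eodory's theorem for cones,
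there are $c\le M$ of these matrices, with $Q_kr$ linearly independent, and numbers
$\kappa_k>0$ such that
\[
r+\sum_{k=1}^c\kappa_kQ_kr=\bar y,\qquad r^\top Q_kr=1\quad(k=1,\dots,c).
\]
The Jacobian in $(r,\kappa)$ is nonsingular, because $I+\sum_k\kappa_kQ_k$ is positive
definite and the $Q_kr$ are independent. So this solution is algebraic over $\K$, and all
of its conjugates are nonsingular solutions. The system has $M$ equations of bidegree at
most $(1,1)$ and $c$ of bidegree $(2,0)$. By the multihomogeneous B\'ezout theorem, the
number of nonsingular solutions is at most the coefficient of $s^Mt^c$ in
$(s+t)^M(2s)^c$. This is $2^c\binom Mc$.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}

\textbf{Step 1.} We find the labels. Let $v_S=\sum_{j\in S}r_j\tilde x_j$. The equations
$\|v_{\{1,2\}}\|^2=\|v_{\{2,3\}}\|^2=1$ define the curve
\[
V:\qquad(5r_1+r_2)^2=5-4r_2^2,\qquad(10r_3+r_2)^2=10-9r_2^2 .
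\]
Consider the real arc of $V$ with $r_1,r_3>0$ and $r_2>0$ small. On it,
$g_r(z)=\max_Sv_S\cdot z\ge0$. Singletons have $\|v_S\|<1$. As $r_2\to0$, both
$v_{\{1,3\}}$ and $v_{\{1,2,3\}}$ tend to $(3/\sqrt{10}-2/\sqrt5,\ 1/\sqrt{10}+1/\sqrt5)$,
whose norm is below $0.8$. So $r$ is a certificate with exactly two contacts,
$z=(-2r_1,r_1+r_2)$ and $z'=(3r_3,r_2+r_3)$. The vectors
\[
\phi(z)=(5r_1+r_2,\,r_1+r_2,\,0),\qquad\phi(z')=(0,\,r_2+r_3,\,10r_3+r_2)
\]
are independent and span the normal plane of $V$. By Lemma~\ref{lem:cert}, the labels
$\bar y=r+c\phi(z)+c'\phi(z')$ with $c,c'>0$ give exactly two kinks,
\[
u=\frac{r_1+r_2}{2r_1},\qquad u'=-\frac{r_2+r_3}{3r_3}.
\]
The same lemma shows that $(r,c,c')\mapsto\bar y$ is injective. Its image is open by
invariance of domain.

\textbf{Step 2.} We compute the monodromy of
$\cE=\{(r,\bar y):r\in V,\ \bar y-r\perp T_rV\}$ over $\C$. The polynomials $5-4r_2^2$ and
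$10-9r_2^2$ have four distinct roots in total. Hence $V$ is smooth and irreducible, and so
is $\cE$. The smooth completion $\bar V$ has genus one by the Riemann--Hurwitz formula. It
has four points at infinity. At these, $s=1/r_2$ is a local parameter and $r=e/s+O(1)$,
where
\[
e=\Big(\frac{-1\pm2i}5,\ 1,\ \frac{-1\pm3i}{10}\Big),\qquad\operatorname{Re}(e\cdot e)=\frac45 .
\]
Thus $r\cdot dr$ has four triple poles, and the $dr_j$ have double poles. The four forms
are linearly independent, since the vectors $e$ span $\C^3$. They define a map
\[
\Gamma=[r\cdot dr:dr_1:dr_2:dr_3]\colon\bar V\to\mathbb P^3
\]
whose hyperplane sections have degree $12$.

The preimage of $[1:0:0:0]$ consists of the four points at infinity. Near each of them,
$\Gamma=[1:se/(e\cdot e)+O(s^2)]$. So these points are unramified and map to four branches
with different tangents. It follows that $\Gamma$ is birational onto its image.

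The fiber of $\cE$ over $\bar y$ is the hyperplane section $(r-\bar y)\cdot dr=0$, and
every general hyperplane has this form. The general hyperplane section of an irreducible
nondegenerate complex projective curve has full symmetric monodromy
\citep[Chapter III, \S1]{acgh1985}. So the monodromy group is $S_{12}$.

Each of $u,u'$ has degree $4$ as a function on $\bar V$, and so is not constant on twelve
points. Lemma~\ref{lem:hilbert} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:exp}}

\textbf{Step 1.} We find the data. Take rational inputs
\[
p_0<a_1<b_1<p_1<\dots<p_{n-1}<a_n<b_n<p_n
\]
in $[-\frac14,\frac14]$, with each $\omega(p_k)$ rational and $a_k=p_{k-1}+\delta$. We fix
the $p_k,b_k$ and let $\delta$ be small. For unit vectors $P=(P^1,\dots,P^n)$, let
$g_P\in\cS$ equal $L_{P^k}$ on $[a_k,b_k]$ and have pins at $p_1,\dots,p_{n-1}$. If each
tangent point $u_k$ lies in $(a_k,b_k)$, then $g_P$ is a zigzag. The evaluations at its
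$2n-1$ tangent points and pins are independent, as they involve disjoint sets of inputs.

Apply Lemma~\ref{lem:spline}. The $u_k$, the $2n-1$ coefficients and the affine part of $h$
range over an open set of dimension $3n+1=M$. The labels determine these parameters, so by
invariance of domain they fill an open set. For these labels each $u_k$ is a kink.

Write $r(g_P)=r^0+AP$, where $r^0$ and $A$ are rational and $A$ is injective. A variation
of $P$ along the circles changes $g_P$, to first order, by a function that vanishes at the
tangent points and pins. By \eqref{eq:green}, its jump vector is orthogonal to
$h(\cX)=\bar y-r(g_P)$. With $H=A^\top A$ and $\eta=A^\top(\bar y-r^0)$, this says
\[
\Phi(P,\kappa):=HP+(\kappa_kP^k)_k=\eta\qquad\text{for some }\kappa .
\]
Regard $\Phi$ as a map $\cT\times\C^n\to\C^{2n}$, where $\cT$ is the product of the complex
circles $P^k\cdot P^k=1$. Dot products are bilinear. Since $\bar y\mapsto\eta$ is a rational
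affine surjection, it suffices to check the hypotheses of Lemma~\ref{lem:hilbert} for $\Phi$.

\textbf{Step 2.} We compute the degree. With $L_k=L_{P^k}$ and $g=g_P$, the jumps at $a_k$,
$b_k$ and $p_k$ are respectively
\[
\frac{g(p_{k-1})-L_k(p_{k-1})}\delta,\qquad\frac{g(p_k)-L_k(p_k)}{p_k-b_k},\qquad
\frac{L_{k+1}(a_{k+1})-g(p_k)}\delta+\frac{L_k(b_k)-g(p_k)}{p_k-b_k},
\]
where undefined terms are omitted. So $H$ is block tridiagonal, and $H_{k,k+1}$ is a
positive multiple of $\hat b_k\hat a_{k+1}^\top$. As $\delta\to0$, the matrix
$\delta^2H/2$ tends to the block diagonal matrix $H^0$ with blocks $\ell_k\ell_k^\top$,
where $\ell_k=\hat p_{k-1}$. After rescaling $H,\kappa,\eta$, we may assume that $H$ is as
close to $H^0$ as we wish.

Let $T^k$ be the rotation of $P^k$ by a right angle. The equation $\Phi=\eta$ is
equivalent to
\[
T^k\cdot(HP)_k=T^k\cdot\eta_k,\qquad\kappa_k=P^k\cdot(\eta-HP)_k\qquad(k=1,\dots,n).
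\]
For $H^0$, the left side of the first equation is $(\ell_k\cdot T^k)(\ell_k\cdot P^k)$. In
the coordinate $t=P^k_0+iP^k_1$, this is a Laurent polynomial with nonzero extreme terms
$t^2$ and $t^{-2}$. Hence the degree for $H^0$ is $4^n$. Also, the modulus of this
polynomial is at least $c\|P^k\|^2-C$. For $H$ near $H^0$ and an index $k$ that maximizes
$\|P^k\|$, we get
\begin{equation}\label{eq:growth}
|T^k\cdot(HP)_k|\ge\tfrac c2\|P^k\|^2-C .
\end{equation}
So bounded $\eta$ forces bounded $P$ and $\kappa$, uniformly along the segment from $H^0$
to $H$. The map $\Phi$ is therefore proper, hence finite, and its degree is $4^n$ by
homotopy invariance.

\textbf{Step 3.} We describe the ramification. In the frames $(T^k,P^k)$, the Jacobian
determinant of $\Phi$ is $\pm\det J$, where
\[
J=(T^k\cdot H_{kl}T^l)_{k,l}+\operatorname{diag}(\kappa).
\]
For general $P$, this is a symmetric tridiagonal matrix with all $J_{k,k+1}\ne0$.

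We claim that $\det J$ is irreducible. It is affine in each $\kappa_k$, and
$\kappa_1\cdots\kappa_n$ has coefficient $1$. A factorization would therefore split the
variables $\kappa_k$ into two nonempty groups, separating some $\kappa_k$ from
$\kappa_{k+1}$. The coefficient of the product of all the other variables is
$J_{kk}J_{k+1,k+1}-J_{k,k+1}^2$, which does not split in this way. This proves the claim.
So $R=\{\det J=0\}$ is irreducible, it dominates $\cT$, and the ramification index along it
is $2$.

A principal minor of order $n-1$ is a nonzero polynomial that omits a variable
$\kappa_k$, so it is not divisible by $\det J$. At a general point of $R$, the kernel of
$J$ is thus spanned by a vector $s$ with no zero entry. Put $\nu=(s_kT^k)_k$. The image of
$d\Phi$ is $\nu^\perp$, and this is the tangent hyperplane of the branch divisor $\Phi(R)$.

Suppose that $(P,\kappa),(P',\kappa')\in R$ have the same general image in $\Phi(R)$. The
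tangent hyperplanes agree, so we may scale $\nu'=\nu$. This gives $P'^k=\pm P^k$. The
equation $Js=0$ gives $\kappa_k=-\nu_k\cdot(H\nu)_k/(\nu_k\cdot\nu_k)$, so $\kappa'=\kappa$.
If $P'^k=-P^k$ for some $k$, then equality of the images gives $T^k\cdot(H(P-P'))_k=0$. For
each fixed pattern of signs, this fails when $P^k$ alone tends to infinity, by
\eqref{eq:growth}. It therefore fails for general $P$, and the two points coincide.

Hence a small loop around $\Phi(R)$ acts as a single transposition. The conjugates of this
loop generate the fundamental group of $\C^{2n}\setminus\Phi(R)$. The monodromy is
transitive because $\cT\times\C^n$ is irreducible. A transitive group generated by
transpositions is the full symmetric group.

\textbf{Step 4.} Suppose that $u_k=P^k_0/P^k_1$ were constant on general fibers. Then
$u_k=f\circ\Phi$ for a rational function $f$. It has no pole along $\Phi(R)$, since $u_k$
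has none along $R$. So $du_k$ would vanish on $\ker d\Phi$ at a general point of $R$. This
contradicts $s_k\ne0$. Lemma~\ref{lem:hilbert} now applies to each $u_k$.\qed

\section{Proof of Theorem~\ref{thm:univ}}

We use coordinates $z=(z_0,z_1,z_2)$ in which the bias axis is $e_b=(1,2,2)/3$. Fix a
rational orthonormal basis $e_1,e_2$ of $e_b^\perp$, to be specified in Step~2. A rational
vector $v$ with $v\cdot e_b>0$ represents the input $(v\cdot e_1,v\cdot e_2)/(v\cdot e_b)$.
The positive factor between $v$ and $\tilde x$ is absorbed into $r_j$. For a function
$g=\sum_jr_j(v_j\cdot z)_+$, define its restrictions to two lines by
\[
g_1(u)=g(u,1,0),\qquad g_2(u)=g(u,0,1),\qquad-1<u<1 .
\]

\textbf{Step 1.} We confine the contacts to these lines. Let
\[
G(z)=\tfrac34(z_1-\tfrac12z_2)_++\tfrac34(z_2-\tfrac12z_1)_++\tfrac12(z_1+z_2)_+
-\tfrac14(z_1)_+-\tfrac14(z_2)_+ .
\]
The sum of the first three terms is a maximum of eight linear functions. Checking each of
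them gives
\[
-\tfrac12\|z\|\le G(z)\le\max\{z_1-\tfrac18|z_2|,\ z_2-\tfrac18|z_1|,\ 0.9\|z\|\}.
\]
Moreover $G=z_1-\frac18|z_2|$ when $|z_2|\le z_1/2$, and symmetrically. Suppose that
\begin{equation}\label{eq:small}
g=G+\sum_jt_j(v_j\cdot z)_+,\qquad\sum_j|t_j|\,\|v_j\|<\tfrac1{100},\qquad
g_1\le\omega,\qquad g_2\le\omega .
\end{equation}
Then $g$ comes from a certificate, and its contacts are the directions where $g_1=\omega$ or
$g_2=\omega$. To see this, let $\|z\|=1$. Clearly $g(z)>-1$. If $g(z)\ge1$, then
$G(z)>0.99$, and by symmetry we may assume $z_1>0.99$. In that case
$g(z)\le g(z_0,z_1,0)-(\frac18-\frac1{100})|z_2|\le1$, and equality requires $z_2=0$.

\textbf{Step 2.} We encode $\xi$. Let $\delta>0$ be a small absolute constant, fixed in
Step~5. The map $z\mapsto(z\cdot e_1,z\cdot e_2)$ is a rational isomorphism from the plane
$z_2=0$ onto $\R^2$. Start from the basis $(2,1,-2)/3$, $(2,-2,1)/3$ and apply a rational
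rotation. By density of these rotations, we can arrange that the preimage of $(\xi,-1)$ is
parallel to a unit vector $(P^1_0,P^1_1,0)$ with $P^1_1>0$ and tangent point in
$(-\delta,0)$. A neuron in this direction has a kink line of slope $\xi$.

Let $\K=\Q(P^1)$, a field of degree $n\le2D$. Apply Lemma~\ref{lem:link}, placing the
tangent points of $P^1,\dots,P^n$ in increasing order in $(-\delta,\delta)$. Let
$E_1=\dots=E_n=0$ be rational equations of $\cA$.

\textbf{Step 3.} We store the variables in $g_1$. For rational $s$, let $\varrho_s$ be the
reflection of $\R^2$ that fixes $\hat s$. It is rational, and
\[
L_{\varrho_sP}(u)-L_P(u)=\frac{2(sP_1-P_0)}{1+s^2}\,(u-s).
\]
For each $k$, choose $4n$ rational knots $s_{k,i}=\tan(\psi_k+i\vartheta)$, $1\le i\le4n$,
such that the tangent point of $P^k$ has angle in $(\psi_k,\psi_k+\vartheta)$. Reflect
$P^k$ successively in these knots. This gives a \emph{chain} of $4n+1$ tangents, whose
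tangent points interlace the knots. For small $\vartheta$ the $n$ chains occupy disjoint
subintervals of $(-\delta,\delta)$.

Take the maximum of all these tangents. Cut off each of the $n-1$ corners between
consecutive chains by a chord between two nearby rational points. Call the result $g_1$.
It is convex, lies below $\omega$, and touches $\omega$ exactly at the $n(4n+1)$ tangent
points.

The jump of $g_1'$ at $s_{k,i}$ is $R_{k,i}(P^k)>0$, where $R_{k,i}$ is a rational linear
functional. The functionals $R_{k,1}$ and $R_{k,2}$ are independent: as functions of
$\varrho_{s_{k,1}}P^k$, they vanish on $\hat s_{k,1}$ and $\hat s_{k,2}$ respectively. Two
consecutive reflections give the rotation by $2\vartheta$. Hence $R_{k,i+2}$ is a positive
rational multiple of $R_{k,i}$. We can therefore write
\[
E_l=A_l-B_l,\qquad A_l=\sum_{j\in I_l}\alpha_jR_j,\qquad B_l=\sum_{j\in I_l'}\alpha_jR_j ,
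\]
with positive rational $\alpha_j$. Here $I_l$ consists of the pairs $j=(k,i)$ with
$i\in\{4l-3,4l-2\}$, and $I_l'$ of those with $i\in\{4l-1,4l\}$. In Steps 4 and 5, $R_j$
denotes the value at $P$, and $R_{\min}=\min_jR_j$.

\textbf{Step 4.} We store the equations in $g_2$. Choose an angle $\chi>0$ with rational
sine and cosine. Put $p_l=\tan(2l\chi)$ for $0\le l\le n$ and $q_l=\tan((2l-1)\chi)$ for
$1\le l\le n$. Take $\chi$ so small that $p_n<\min\{\delta,R_{\min}\}$. Let
$\pi_l=\hat p_l/\omega(p_l)$, so that $\varrho_{q_l}\pi_{l-1}=\pi_l$.

Rescale each $E_l$ so that the common value $A_l(P)=B_l(P)$ is less than $1-\cos\chi$. Then
there is a unit vector $Z_l$, with tangent point $t_l^*\in(p_{l-1},q_l)$, such that
$Z_l\cdot\pi_{l-1}=1-A_l(P)$. Define the rational knots
\[
s_j'=p_{l-1}+\omega(p_{l-1})\alpha_j\quad(j\in I_l),\qquad
s_j'=p_l-\omega(p_l)\alpha_j\quad(j\in I_l'),
\]
and set
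\[
g_2(u)=\begin{cases}
L_{Z_l}(u)+\sum_{j\in I_l}R_j\,(s_j'-u)_+,&p_{l-1}\le u\le q_l,\\[2pt]
L_{\varrho_{q_l}Z_l}(u)+\sum_{j\in I_l'}R_j\,(u-s_j')_+,&q_l\le u\le p_l .
\end{cases}
\]
Both formulas give $g_2=\omega$ at the points $p_l$. Extend $g_2$ continuously, with slope
$2\delta$ to the left of $p_0$ and slope $-2\delta$ to the right of $p_n$.

Consider $[p,q_l]$, where $p=p_{l-1}$. For $j\in I_l$,
\[
R_j(s_j'-p)\le\omega(p)-L_{Z_l}(p)\le\tfrac12(t_l^*-p)^2 .
\]
Since $t_l^*-p<R_{\min}$, this gives $s_j'<t_l^*$. From $p$ to the last of these knots,
$g_2'\le\omega'(t_l^*)-R_{\min}<\omega'(p)$. After that knot, $g_2=L_{Z_l}$. The interval
$[q_l,p_l]$ is handled in the same way. Thus $g_2$ is continuous and $g_2\le\omega$, with
equality exactly at $2n$ tangent points and at $p_0,\dots,p_n$.

\textbf{Step 5.} We list the inputs. They are represented by the following vectors:
\begin{enumerate}
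\item[(a)] the five vectors appearing in $G$, together with $(1,1,-1)$ and $(1,-1,1)$;
\item[(b)] $(1,-s_j,-s_j')$ for each of the $4n^2$ indices $j=(k,i)$;
\item[(c)] $(1,-s,1)$ for each of the $2(n-1)$ endpoints $s$ of the chords in Step~3;
\item[(d)] $(1,1,-s)$ for $s\in\{p_0,q_1,p_1,\dots,q_n,p_n\}$.
\end{enumerate}
These are rational, pairwise nonparallel, and have positive inner product with $e_b$. Their
number is $M=4n^2+4n+6$.

A vector of type (b) produces a unit slope jump at $s_j$ on the first line and at $s_j'$ on
the second. Give it the coefficient $R_j$. Types (c) and (d) produce a jump on one line
only, and we use them to match the remaining jumps of $g_1'$ and $g_2'$. The vectors
$(0,1,0)$, $(0,0,1)$, $(1,1,-1)$, $(1,-1,1)$ give the pairs of restrictions $(1,0)$,
$(0,1)$, $(u+1,0)$, $(0,u+1)$. We use them to match the two affine parts.

The absolute values of all the jumps add up to $O(\delta)$. The leftmost pieces of $g_1$
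and $g_2$ have coefficients within $O(\delta)$ of the constant $1$, which is the restriction
of $G$. The implied constants are absolute. So \eqref{eq:small} holds for a small absolute
$\delta$. We have obtained a certificate $r$ with
\[
K=n(4n+1)+2n+(n+1)=4n^2+4n+1
\]
contacts $\zeta_1,\dots,\zeta_K$, one of which is $(P^1_0,P^1_1,0)$.

\textbf{Step 6.} We prove rigidity. Let $\mathcal G$ be the space of pairs
$(\dot g_1,\dot g_2|_{[p_0,p_n]})$ arising from arbitrary coefficients $\dot r\in\R^M$. As
coordinates on $\mathcal G$ we may take the two affine parts, the jumps of $\dot g_1'$, and
the jumps of $\dot g_2'$ at $q_1,p_1,\dots,p_{n-1},q_n$. So
$\dim\mathcal G=4+4n^2+2(n-1)+(2n-1)=K$.

Suppose that such a pair vanishes at all contacts. Where $g_1$ or $g_2$ equals a tangent
$L_P$, the variation is $\dot P\cdot\hat u$ with $\dot P\perp P$. Across a knot $s$ joining
$L_P$ to $L_{\varrho_sP}$, the vector $\dot P$ is replaced by $\varrho_s\dot P$. Indeed,
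this is the only vector orthogonal to $\varrho_sP$ that has the same inner product with
$\hat s$. So $\dot r_j=R_j(\dot P^k)$ for each vector of type (b), where $\dot P^k$ is the
variation of the first tangent of chain $k$. Vanishing at $p_{l-1}$ and $p_l$ now reads
\[
\dot Z_l\cdot\pi_{l-1}+A_l(\dot P)=0,\qquad\dot Z_l\cdot\pi_{l-1}+B_l(\dot P)=0 .
\]
Hence $E_l(\dot P)=0$ for all $l$, and Lemma~\ref{lem:link} gives $\dot P=0$. Then
$\dot Z_l$ is orthogonal to both $Z_l$ and $\pi_{l-1}$, so it is zero. On the chords
$\dot g_1$ vanishes by continuity. The pair is therefore zero.

Thus evaluation at the contacts is an isomorphism $\mathcal G\to\R^K$. So the vectors
$\phi(\zeta_k)$ are linearly independent. Moreover, a variation $\dot r$ orthogonal to all
of them changes the two restrictions only through the slopes of $g_2$ outside $[p_0,p_n]$.
If $\dot r$ is small, then \eqref{eq:small} persists and $r+\dot r$ is a certificate with
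the same contacts. The labels
\[
\bar y=r+\dot r+\sum_kc_k\phi(\zeta_k),\qquad c_k>0,
\]
with $\dot r$ as just described, form an open set. By Lemma~\ref{lem:cert}, the learned
function is $\lambda M\sum_kc_k(\zeta_k\cdot\tilde x)_+$. All coefficients are positive, so
no kink cancels. One of the kinks has slope $\xi$.\qed

\section{Proof of Theorem~\ref{thm:close}}

Throughout this appendix, $C$ denotes absolute constants.

\textbf{Step 1.} We define the data. The inputs are the numbers $2t/(1-t^2)$ with
$t=j/(30n)$ and $|j|\le3n-1$. They lie in $[-\frac14,\frac14]$, their gaps lie in
$[\frac1{15n},\frac1{10n}]$, and $\omega$ is rational on them. Name the nonpositive inputs
\[
p_0<a_1<b_1<p_1<\dots<p_{n-1}<a_n<b_n=0 .
\]
Let $\eps=(\eps_1,\dots,\eps_n)$ range over the box $|\eps_k|\le(b_k-a_k)/2$. Let
$g_\eps\in\cS$ be the even function with pins at $p_1,\dots,p_{n-1}$ that equals, on
$[a_k,b_k]$, the tangent to $\omega$ at $u_k=b_k-\eps_k$. Write
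$f_u(x)=\frac12(|x-u|+|x+u|)$. With $\Lambda=C_0n^3$ for a large absolute integer $C_0$, set
\[
h_0=f_{a_1}+\Lambda\sum_{k=1}^nf_{b_k}-\Lambda\sum_{k=1}^{n-1}f_{p_k},\qquad
\bar y=h_0(\cX)+r(g_0).
\]
The vector $\bar y$ is rational, has polynomial bit length, and satisfies
$|\bar y_j|\le Cn^4$.

\textbf{Step 2.} We solve the optimality equations. For an interior input $v$, let
$\gamma_v\in\cS$ equal $1$ at $v$ and $0$ at the other inputs. Define
\[
\mathcal F_v(\eps)=(\bar y-r(g_\eps))\cdot r(\gamma_v)
=\mathcal F_v(0)-\sum_{v'}B_{vv'}\Delta(v'),
\]
where $B_{vv'}=r(\gamma_v)\cdot r(\gamma_{v'})$ and $\Delta=g_\eps-g_0$. The matrix $B$ is
pentadiagonal, with entries bounded by $Cn^2$. So
$|\mathcal F_v(\eps)-\mathcal F_v(0)|\le Cn^2$. By \eqref{eq:green}, $\mathcal F_v(0)$
equals $1$ at $a_1$, $0$ at the other $a_k$, $\Lambda$ at $b_1,\dots,b_{n-1}$, $2\Lambda$
at $b_n$, and $-\Lambda$ at the pins.

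Put $c_k=\mathcal F_{a_k}+\mathcal F_{b_k}$ for $k<n$, and
$c_n=\mathcal F_{a_n}+\frac12\mathcal F_{b_n}$. Then $c_k\ge\Lambda/2$ on the box. The
continuous map $\eps\mapsto((b_k-a_k)\mathcal F_{a_k}/c_k)_k$ sends the box into itself. Let
$\eps$ be a fixed point, which exists by Brouwer's theorem.

\textbf{Step 3.} We show that the distances are squared at each step. The function $\Delta$
vanishes at the pins, and $|\Delta|\le C|\eps_k|$ at $\pm a_k$ and $\pm b_k$. Hence
$|\mathcal F_{a_k}-S_k|\le Cn^2|\eps_k|$, where $S_1=1$ and
\[
S_k=-B_{a_kb_{k-1}}\Delta(b_{k-1})
=\frac{\omega(b_{k-1})-g_\eps(b_{k-1})}{(a_k-p_{k-1})(p_{k-1}-b_{k-1})}\qquad(k\ge2).
\]
If $\eps_{k-1}\ne0$, then $0<S_k\le113n^2\eps_{k-1}^2$. At the fixed point,
$\mathcal F_{a_k}=\eps_kc_k/(b_k-a_k)$, and $c_k/(b_k-a_k)\ge5n\Lambda$. So $S_k$ has the
sign of $\eps_k$, and $|S_k|\ge\Lambda|\eps_k|$. By induction,
\[
0<\eps_1\le\tfrac14,\qquad0<\eps_k\le\eps_{k-1}^2,\qquad\text{hence}\qquad
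0<\eps_n\le2^{-2^n}.
\]
In particular, $g_\eps$ is a zigzag. The evaluations at its tangent points and pins are
independent, as one sees by testing on $\gamma_{\pm a_k}$ and $\gamma_{\pm p_k}$.

\textbf{Step 4.} We identify the learned function. Let
$h=\sum_{k=1}^nc_kf_{u_k}+\sum_{k=1}^{n-1}\mathcal F_{p_k}f_{p_k}$. By \eqref{eq:green}, the
fixed-point equations and symmetry, $h(\cX)\cdot r(\gamma_v)=\mathcal F_v$ for every
interior input $v$. So $\bar y-r(g_\eps)-h(\cX)$ is affine on $\cX$. It is also even, and
hence equal to a constant $\kappa$. Evaluate at $p_0$, where every $f_u$ above equals
$|p_0|$. This gives $|\kappa|\le Cn^3$, with $C$ independent of $C_0$.

Since $|u_1|\ge1/10$, we have $c_1|u_1|\ge\Lambda/20\ge|\kappa|$. We may therefore write
\[
\kappa=\tfrac12c_1\tau\,\big((x-u_1)-(x+u_1)\big)\qquad\text{with }|\tau|\le1 .
\]
Also $c_k>0$ and $\mathcal F_{p_k}<0$. By Lemma~\ref{lem:spline}, the learned function is
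$\lambda M(h+\kappa)$. Its slope increases by $\lambda Mc_n\ge\lambda$ at each of the points
$\pm\eps_n$. This proves (i).

\textbf{Step 5.} We prove (ii). The Gaussian $N(0,I/(\beta\lambda))$ minimizes the sum of
the last two terms of \eqref{eq:free}, and it represents the zero function. So the function
$h_\beta$ represented by $\rho_{\beta,\lambda,m}$ has loss at most that of the zero
function. Hence $\frac1M\sum_j|h_\beta(x_j)-y_j|\le\max_j|y_j|\le C\lambda M^5$. Moreover,
\[
|\sigma^m(x_j,(a,z))-\sigma^m(x_j,(a,z'))|\le|a|\,\|\tilde x_j\|\,\|z-z'\| .
\]
Inserting both bounds into \eqref{eq:gibbs} gives (ii).\qed

\end{document}
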